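# A Codimension-Three Criterion for Almost-Sure Solvability of Sample-Path Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under coherent orientation, the sample-path approximations of a polyhedral variational inequality have solutions near the limit solution for all sufficiently long runs, with probability one. We ask how far that hypothesis can be weakened. We consider averages of independent Lipschitzian observations with finite second moments and nonsingular covariance, and a limit function whose linearization error is quadratic. If the determinants of the linearized normal map are nonzero but have arbitrary signs, then existence holds for every such simulation if and only if a certain union of polyhedral cones has codimension at least three. For almost every linearization this just says that the normal map is onto. For each $k\ge4$ we give a linear complementarity problem in $k$ variables, with Gaussian data, whose $n$th sample problem has no nearby solution with probability of order $n^{1-k/2}$. Almost surely this happens infinitely often if $k=4$, and finitely often if $k\ge5$.

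*Key words:* Variational inequality, sample-path method, coherent orientation, degree, Q-matrix, recurrence

## 1 Introduction

This paper examines the limits of the existence theorem of Gürkan, Özge and Robinson [8, Theorem 5]. They approximate the variational inequality defined by a polyhedral convex set $C$ and a function $f$ by replacing $f$ with a simulation output $f_n$. They prove that, with probability one, the approximating problems have solutions near a given solution $x_0$ for all large $n$. Their key assumption is coherent orientation: the linearized normal map has nonzero determinants, all of one sign.

We drop the condition on signs and take $f_n$ to be an average of independent, identically distributed observations. Throughout, $f$ has a quadratic linearization error, and the homogeneous linearized problem has only the zero solution. The observations are Lipschitzian, with finite second moments and nonsingular covariance at $x_0$. The answer depends on one number $c$, the codimension of the set of right-hand sides for which the linearized problem has no solution component of nonzero index. The contributions are these:

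- To prove that if $c\ge3$ then, with probability one, solutions exist for all large $n$ and satisfy an error bound of the form given in [8].
- To prove that $c\ge3$ is necessary for this guarantee whenever the determinants are nonzero.
- To show that, for almost every linearization, $c\ge3$ is equivalent to solvability of the linearized problem for every right-hand side.
- To bound the probability of failure by $O(n^{-c/2})$ under a stronger moment condition, and to construct affine problems attaining this order for every finite $c\ge1$.

The threshold comes from random walk. Sampling can destroy solvability only when the accumulated error at $x_0$ lies in a thin tube around a set of codimension $c$. The walk keeps returning to such a tube when $c\le2$, and eventually avoids it when $c\ge3$.

Later work on local existence for nonmonotone sample problems has mostly retained strong regularity, or its equivalent, coherent orientation; see [1,12] and [15, Section 5.2]. The weakest earlier sufficient condition that we know for general, non-integrable sample functions is a nonzero index at $x_0$, from the stability theory of Gowda and Pang [7]; see also [6, Chapter 5]. That is exactly the case $c=\infty$. Every problem with finite $c$ has index zero and lies outside that theory.

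The use of indices of individual solution components goes back to O'Neill [13]. The closest predecessor of our examples is due to Kelly and Watson [10]. Recall that a Q-matrix is one whose linear complementarity problem is solvable for every right-hand side [2]. They found a $4\times4$ Q-matrix with nonzero principal minors that is a limit of matrices outside this class. Our family has the same instability in every order $k\ge4$, and we determine the dimension of the set along which solvability is lost.

Section 2 formulates the problem and defines $c$. Section 3 proves the criterion and two corollaries. Section 4 contains the examples, and Section 5 describes what remains open.

## 2 Background and Formulation

Let $C\subset\mathbb R^k$ be polyhedral and convex, and let $x_0$ satisfy $0\in f(x_0)+N_C(x_0)$, where $N_C$ denotes the normal cone. We assume that $f$ is Lipschitzian near $x_0$ and that

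$$\|f(x_0+v)-f(x_0)-\mathrm df(x_0)v\|=O(\|v\|^2).\tag{1}$$

Let $K=T_C(x_0)\cap f(x_0)^\perp$ be the critical cone. Write $E$ for its span, $d=\dim E$, and $\pi$ for the orthogonal projector on $E$. We exclude the trivial case $d=0$. Put $A=\pi\,\mathrm df(x_0)|_E$. With normal cones and the projector $\Pi_K$ taken in $E$, the linearized problem and its normal map are

$$y\in Av+N_K(v),\qquad L(z)=A\Pi_K(z)+z-\Pi_K(z).$$

The projector carries the fiber $L^{-1}(y)$ homeomorphically onto the solution set. Our second standing assumption is $L^{-1}(0)=\{0\}$. By homogeneity, this means that for some $\mu>0$,

$$\|L(z)\|\ge\mu\|z\|\qquad(z\in E).\tag{2}$$

We need some facts about the normal manifold [14]. For a nonempty face $G$ of $K$, let $N_G$ be the normal cone on its relative interior. A *cell* is a cone $\tau=F+N_G$, where $F\subset G$ are nonempty faces. Its codimension is $\dim G-\dim F$. Faces and intersections of cells are cells, the relative interiors of the cells partition $E$, and $L$ is linear on each cell. The $d$-dimensional cells containing $\tau$ are the cones $H+N_H$ with $F\subset H\subset G$. There are two of these if $\tau$ has codimension one, and four if it has codimension two.

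We call $L$ *nondegenerate* if its determinant on each $d$-dimensional cell is nonzero. This implies (2). Coherent orientation requires in addition that the determinants have a common sign.

The reduction lemma [3, Lemma 2E.4] provides $\beta>0$ such that, for $\|v\|,\|w\|\le\beta$,

$$w-f(x_0)\in N_C(x_0+v)\iff v\in K\ \text{ and }\ \pi w\in N_K(v).$$

Fix $r\in(0,\beta]$ so small that on the closed ball $B(x_0,r)$ the function $f$ is Lipschitzian, $\|f-f(x_0)\|\le\beta/2$, and the left side of (1) is at most $\mu\|v\|/2$.

**Definition 1** *An* admissible simulation *is a sequence $f_n=n^{-1}\sum_{i=1}^n\Phi_i$, where the $\Phi_i$ are independent copies of a random function $\Phi:B(x_0,r)\to\mathbb R^k$ with the following properties:*

*(a) $\mathrm E\,\Phi(x)=f(x)$ for each $x$.*

*(b) $\Lambda:=\|\Phi(x_0)\|+\operatorname{Lip}\Phi$ has a finite second moment.*

*(c) The covariance of $\pi\Phi(x_0)$ is nonsingular on $E$.*

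Let $X_n$ be the set of $x\in B(x_0,r)$ with $0\in f_n(x)+N_C(x)$. Define

$$\xi_n=\sup_{B(x_0,r)}\|f_n-f\|,\qquad y_n=\pi[f(x_0)-f_n(x_0)],\qquad \phi_n(v)=\pi[f_n(x_0+v)-f_n(x_0)]-Av.$$

The uniform law of large numbers gives $\xi_n\to0$ almost surely, and $S_n:=ny_n$ is a centered random walk in $E$. Whenever $\|v\|\le r$ and $\|f_n(x_0+v)-f(x_0)\|\le\beta$,

$$x_0+v\in X_n\iff v\in K\ \text{ and }\ y_n\in Av+\phi_n(v)+N_K(v).\tag{3}$$

For such a solution, (2) gives $\mu\|v\|\le\|y_n-\phi_n(v)\|\le\xi_n+\mu\|v\|/2$. Hence

$$\xi_n\le\beta/2\ \Longrightarrow\ X_n\subset B(x_0,2\xi_n/\mu).\tag{4}$$

Thus only existence is in question.

Each fiber $L^{-1}(y)$ is compact and has finitely many connected components. The *index* of a component is the Brouwer degree $\deg(L,O,y)$, where $O$ is a small open neighborhood of it. The indices sum to a number $\deg L$ that does not depend on $y$.

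**Definition 2** *The* fragile set *$U$ consists of those $y\in E$ for which $L^{-1}(y)$ has no component of nonzero index. We put $c=d-\dim U$, with $c=\infty$ if $U$ is empty.*

Lemma 3 below shows that $U$ is a finite union of polyhedral cones, so its dimension is unambiguous. If $\deg L\ne0$ then $U$ is empty, and otherwise $0\in U$.

At the other extreme, $c=0$ exactly when $L$ is not onto. Indeed, the complement of the range is open and lies in $U$. On the other hand, a point of the range that avoids all lower-dimensional images of cells has only preimages of index $\pm1$.

## 3 Existence of Sample-Path Solutions

We begin with three lemmas. The first locates the right-hand sides for which a perturbation can destroy solvability. The second constructs such a perturbation, and the third shows that sampling produces it. The letter $M$ denotes positive constants, independent of the run length, that may change from line to line.

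Choose finitely many hyperplanes through the origin so that each image $L(\tau)$ of a cell is a union of the relatively open cones into which they partition $E$. We call these cones, of all dimensions, *regions*.

**Lemma 3** *(a) The set $U$ is closed and is a union of regions.*

*(b) There is a constant $\kappa$ with the following property. Let $y\in E$ and $\epsilon>0$. Let $G$ be continuous, with $\|G-L\|<\epsilon$, on the ball $\|z\|\le(\|y\|+\epsilon)/\mu$. If $G$ does not take the value $y$ there, then $U\ne\emptyset$ and $\operatorname{dist}(y,U)\le\kappa\epsilon$.*

**PROOF.** Let $B$ be an open ball. On each component $O$ of $L^{-1}(B)$, the degree $\deg(L,O,y')$ is the same for all $y'\in B$.

Call $y'\in B$ *central* if it belongs to every $L(\tau)$ that meets $B$. For central $y'$, the convex sets $\tau\cap L^{-1}(B)$ and $\tau\cap L^{-1}(y')$ are nonempty for the same cells $\tau$. Since intersections of cells are cells, these two finite, relatively closed covers have the same intersection pattern. Each component of $L^{-1}(B)$ therefore contains exactly one component of $L^{-1}(y')$. Consequently, a central point belongs to $U$ if and only if all components of $L^{-1}(B)$ have degree zero.

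(a) Given $y$, take a ball $B$ about $y$ that misses every $L(\tau)$ not containing $y$. All points of $B$ in the region of $y$ are central. Membership in $U$ is thus locally constant, and hence constant, on each region. If $y\notin U$, some component of $L^{-1}(B)$ has nonzero degree, so $B$ misses $U$. This proves that $U$ is closed.

(b) Write $B_t$ for the open ball of radius $t$ about $y$. Each component $O$ of $L^{-1}(B_\epsilon)$ has its closure in the domain of $G$, and $\|L-y\|=\epsilon$ on its boundary. Hence $\deg(L,O,y)=\deg(G,O,y)=0$. By additivity, all components of $L^{-1}(B_t)$ have degree zero for every $t\ge\epsilon$.

The cones $L(\tau)$ are polyhedral and contain the origin. Hoffman's bound [9] gives $H>1$, independent of $y$, such that for every nonempty collection $T$ of cells,

$$\operatorname{dist}\Big(y,\bigcap_{\tau\in T}L(\tau)\Big)\le H\max_{\tau\in T}\operatorname{dist}(y,L(\tau)).$$

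Let $T(t)$ be the collection of cells whose images meet $B_t$. It increases with $t$. If there are $J$ cells in all, then $T(t)=T(Ht)$ for some $t=H^j\epsilon$ with $0\le j\le J$. The displayed bound supplies a central point of $B_{Ht}$; if $T(t)$ is empty, $y$ itself is one. This point lies in $U$, so we may take $\kappa=H^{J+1}$. □

In particular, $c$ can be found by examining one right-hand side in each region.

**Definition 4** *A positively homogeneous Lipschitzian map $Q:E\to E$* opens a gap *along a subspace $Y$ if there are $y^*\in Y$, $b\in E$ and $\eta>0$ such that*

$$y+\delta b+e\notin Av+\delta Q(v)+N_K(v)\tag{5}$$

*whenever $v\in K$, $0<\delta\le\eta$, $y\in Y$, $\|y-y^*\|\le\eta$ and $\|e\|\le\eta\delta$.*

**Lemma 5** *If $L$ is nondegenerate and $c\le2$, then some map opens a gap along a subspace of codimension $c$.*

**PROOF.** Take a region $Y^\circ\subset U$ of dimension $d-c$, let $Y$ be its span, and fix $y^*\in Y^\circ$. Since $L$ is injective on each cell, the fiber of $y^*$ is a finite, possibly empty, set $\{z^1,\dots,z^s\}$. Each $z^i$ has index zero.

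Let $\tau_i$ be the cell whose relative interior contains $z^i$, and let $j_i$ be its codimension. The set $L(\operatorname{ri}\tau_i)$ is a union of regions, so it contains $Y^\circ$. Thus $j_i\le c$. Also $j_i\ge1$, since otherwise the index would be $\pm1$.

For small $w$ we have $L(z^i+w)=y^*+L_i(w)$, where $L_i$ is positively homogeneous and piecewise linear. Its range $R_i$ is a closed cone. This cone is invariant under translation by $\operatorname{span}L(\tau_i)$, which contains $Y$. We claim that

$$R_i\ne E.\tag{6}$$

Indeed, $L_i$ induces a map of degree zero from $E/\operatorname{span}\tau_i$ to $E/\operatorname{span}L(\tau_i)$ that is nonsingular on each piece. If $j_i=1$, this map sends both half-lines to the same side, so $R_i$ is a half-space bounded by $\operatorname{span}L(\tau_i)$.

If $j_i=2$, the induced map is linear on four pointed sectors. As a point circles the origin, the argument of its image moves monotonically through less than a half turn on each sector. The net movement is zero, so the total clockwise and counterclockwise movements are equal. One of them comes from at most two sectors, so both are less than a full turn. Some direction is therefore missed, which proves (6).

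Choose $b_i$ and $\eta_0>0$ with $\operatorname{dist}(b_i,R_i)>2\eta_0$ for each $i$. The points $v^i=\Pi_K(z^i)$ lie in the relative interiors of distinct faces of $K$, since otherwise two of the $z^i$ would share a cell. Hence at most one $v^i$ is zero, and no two nonzero ones lie on the same ray. Put $b=b_i$ if $v^i=0$, and $b=0$ if there is no such $i$. Extending a smooth function on the unit sphere homogeneously, we obtain $Q$ with $Q(v^i)=b-b_i$ for every $i$.

Suppose that (5) fails, so that $L(z)+\delta Q(\Pi_Kz)=y+\delta b+e$ for some $z$. By (2), such points $z$ are bounded for small $\eta$, and they approach the fiber of $y^*$ uniformly as $\eta\to0$. For small enough $\eta\le\eta_0$ there is thus an $i$ with

$$L(z)-y^*\in R_i,\qquad \|Q(\Pi_Kz)-Q(v^i)\|\le\eta_0.$$

Since $R_i+Y=R_i$, we obtain $b-Q(\Pi_Kz)+e/\delta\in R_i$. This point is within $2\eta_0$ of $b_i$, a contradiction. □

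**Lemma 6** *Let $Q_1,\dots,Q_\ell:\mathbb R^k\to E$ be positively homogeneous and Lipschitzian. Suppose that some combination $Q=\sum t_lQ_l|_E$ opens a gap along a subspace $Y$ of codimension $j$ in $E$. Consider the admissible simulation generated by*

$$\Phi(x)=f(x)-\gamma+\sum_{l=1}^{\ell}\zeta_lQ_l(x-x_0),$$

*where $(\gamma,\zeta)$ is standard Gaussian in $E\times\mathbb R^\ell$. There is $a>0$ such that:*

*(a) $P(X_n=\emptyset)\ge an^{-j/2}$ for large $n$.*

*(b) If $j\le2$, then almost surely $X_n=\emptyset$ for infinitely many $n$.*

*(c) If $j\ge3$, then $P(X_{n'}=\emptyset\text{ for some }n'\ge n)\ge an^{1-j/2}$ for large $n$.*

**PROOF.** After decreasing $\eta$ we may assume $b\perp Y$. Here $S_n$ is the sum of the first $n$ copies of $\gamma$. Write $S_n'$ and $S_n''$ for its components in $Y$ and $Y^\perp$, and $T_n$ for the sum of the first $n$ copies of $\zeta$. With $t=(t_1,\dots,t_\ell)$ and $\alpha\in(0,1]$, let $D_n$ be the event

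$$\|n^{-1/2}S_n'-\alpha y^*\|\le\alpha^2,\qquad \|S_n''-\alpha b\|\le\alpha^2,\qquad \|n^{-1/2}T_n-t\|\le\alpha.$$

Put $\delta=n^{-1/2}$. On $D_n$ we have $\xi_n\le M\delta$ and $\|y_n\|\le M\alpha\delta$, with $M$ independent of $\alpha$. For large $n$, any $x_0+v\in X_n$ therefore satisfies (3), and

$$\mu\|v\|\le\|y_n\|+(\mu/2+M\delta)\|v\|.$$

So $\|v\|\le M\alpha\delta$. Divide (3) by $\alpha\delta$ and use (1). With $v'=v/(\alpha\delta)$ and $y=\delta S_n'/\alpha$, the result is

$$y+\delta b+e\in Av'+\delta Q(v')+N_K(v'),\qquad \|y-y^*\|\le\alpha,\quad\|e\|\le M\alpha\delta.$$

For a sufficiently small fixed $\alpha$ this contradicts (5). Hence $D_n$ implies $X_n=\emptyset$ for large $n$.

The three conditions defining $D_n$ are independent. The first and third have positive probabilities that do not depend on $n$, and the second has probability of order $n^{-j/2}$. This proves (a).

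Independence of increments gives $P(D_n\cap D_{n+h})\le Mh^{-j/2}P(D_n)$. Let $W$ count the events $D_n$ that occur in an interval of $N$ run lengths. Then

$$\mathrm EW^2\le M\,\mathrm EW\sum_{h=1}^Nh^{-j/2}.$$

If $j\le2$, take the interval $[1,N]$. Then $\mathrm EW\to\infty$ and $\mathrm EW^2\le M(\mathrm EW)^2$. By the Kochen–Stone lemma [11], infinitely many $D_n$ occur with probability at least $1/M$. The Hewitt–Savage zero-one law raises this to one, proving (b).

If $j\ge3$, take the interval $[n,2n]$. Then $P(W>0)\ge(\mathrm EW)^2/\mathrm EW^2\ge\mathrm EW/M$, which proves (c). □

We can now prove the main result.

**Theorem 7** *Assume (1) and (2).*

*(a) If $c\ge3$, then for every admissible simulation, with probability one, $X_n$ is a nonempty compact subset of $B(x_0,2\xi_n/\mu)$ for all large $n$.*

*(b) If $1\le c<\infty$, then $P(X_n=\emptyset)=O(n^{-c/2})$ for every admissible simulation with $\mathrm E\Lambda^p<\infty$ for some $p>3c$.*

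*(c) If $c\le2$ and $L$ is nondegenerate, there is an admissible simulation, with all moments of $\Lambda$ finite, for which almost surely $X_n=\emptyset$ infinitely often. For this simulation $P(X_n=\emptyset)$ has exact order $n^{-c/2}$.*

*In particular, for nondegenerate $L$ the conclusion of (a) holds if and only if $c\ge3$.*

**PROOF.** Part (c) follows from Lemmas 5 and 6, with $Q_1=Q\circ\pi$, and from (b). In (a), compactness is clear and the error bound is (4).

If $c=\infty$, apply Lemma 3(b) with $y=0$, $\epsilon=\mu r$ and $G=L+\phi_n\circ\Pi_K-y_n$. It shows that $X_n\neq\emptyset$ once $\xi_n<\min(\mu r,\beta)/2$. From now on we assume $c<\infty$, so that $0\in U$.

*Step 1: two probabilistic estimates.* Let $g_n(v)=n[f_n(x_0+v)-f(x_0+v)]$. For $\rho>0$ define

$$\|g\|_\rho=\|g(0)\|+\sup_{\|v\|\le r}\frac{\|g(v)-g(0)\|}{\rho+\|v\|^2/\rho}.$$

If $p\ge2$ and $\mathrm E\Lambda^p<\infty$, we claim that, uniformly in $\rho$,

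$$(\mathrm E\|g_n\|_\rho^p)^{1/p}\le M\sqrt n.\tag{7}$$

To see this, symmetrize the sum with independent random signs. Given the observations, each coordinate of the symmetrized process has sub-Gaussian increments for the metric $(\sum_i\Lambda_i^2)^{1/2}\|v-v'\|$. The chaining inequality [16, Sections 2.2 and 2.3] gives, for $R\le r$,

$$\Big(\mathrm E\sup_{\|v\|\le R}\|g_n(v)-g_n(0)\|^p\Big)^{1/p}\le MR\Big(\mathrm E\Big(\sum_{i\le n}\Lambda_i^2\Big)^{p/2}\Big)^{1/p}\le MR\sqrt n.$$

The denominator in $\|\cdot\|_\rho$ is at least $\rho$ everywhere, and at least $4^{j-1}\rho$ on the shell $2^{j-1}\rho<\|v\|\le2^j\rho$. Summing over shells proves (7).

We also use Esseen's concentration bound [5]. For a random walk in $\mathbb R^j$ whose steps are not confined to a hyperplane, the probability of lying in any given unit ball at time $n$ is at most $Mn^{-j/2}$. The set $U$ lies in finitely many subspaces of codimension $c$. Projecting on their orthogonal complements and covering by unit balls, we find

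$$\sup_{u\in E}P\big(\operatorname{dist}(S_n+u,U)\le t\big)\le Mt^cn^{-c/2}\qquad(t\ge1).\tag{8}$$

*Step 2: failure forces the walk close to $U$.* Let $N\le n\le2N$, $\rho=N^{-1/2}$ and $V=1+\rho\|g_n\|_\rho$. We show that

$$X_n=\emptyset\ \Longrightarrow\ \operatorname{dist}(S_n,U)\le MV^3.\tag{9}$$

We have $\|S_n\|\le V/\rho$ and $\|y_n\|\le V\rho$. Let $a>0$ be a small constant. If $V^2\rho>a$, then $\|S_n\|\le V^3/a$, and (9) holds because $0\in U$.

Suppose instead that $V^2\rho\le a$, and put $R=2V\rho/\mu$. For small $a$ we have $R\le r$. By (1) and the definition of $V$, every $v\in K$ with $\|v\|\le R$ satisfies

$$\|\phi_n(v)\|\le MR^2+V\rho(\rho+R^2/\rho)<M_1V^3\rho^2=:\epsilon,$$

where $M_1$ does not depend on $a$. If $a$ is small enough, then $\epsilon\le V\rho$, and $\|f_n(x_0+v)-f(x_0)\|\le MV\rho\le\beta$ for these $v$.

Thus (3) applies. If $X_n$ is empty, the map $L+\phi_n\circ\Pi_K$ omits $y_n$ on the ball of radius $R$. Lemma 3(b) gives $\operatorname{dist}(y_n,U)\le\kappa\epsilon$, and multiplication by $n$ yields (9).

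*Step 3: proof of (b).* Take $N=n\ge2$, and split $g_n$ into two independent sums of nearly equal length. If $2^j\le V<2^{j+1}$ with $j\ge1$, then one of the two sums has $\rho\|\cdot\|_\rho\ge2^{j-2}$. By (7) this has probability at most $M2^{-jp}$. Condition on that half of the sample and apply (8) to the other half. In view of (9),

$$P(X_n=\emptyset,\ 2^j\le V<2^{j+1})\le M2^{j(3c-p)}n^{-c/2}.$$

For $j=0$ the same bound follows directly from (8). Since $p>3c$, summation proves (b).

*Step 4: proof of (a).* Only second moments are now available. Fix a large $N$. The sequence $\|g_n\|_\rho$ is a submartingale. By (7) and Doob's inequality, outside an event of probability $MN^{-1/6}$ we have $V\le N^{1/12}$ for all $n\in[N,2N]$. In that case a failure during $[N,2N]$ requires $S_n$ to come within $t=MN^{1/4}$ of $U$.

Cover $U$ by finitely many subspaces of codimension three. Let $\tilde S_n$ be the projection of $S_n$ on the orthogonal complement of one of them, and let $q$ be the probability that $\|\tilde S_n\|\le t$ for some $n\in[N,2N]$. We estimate $q$ by the classical method of counting visits; compare [4].

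After the first such visit, Chebyshev's inequality shows that $\|\tilde S_n\|\le2t$ with conditional probability at least $1/2$ at each of the next $\lfloor t^2/M\rfloor\le N$ steps. Esseen's bound then gives

$$qt^2\le M\sum_{n=N}^{3N}P(\|\tilde S_n\|\le2t)\le Mt^3N^{-1/2}.$$

So $q\le MN^{-1/4}$, and the probability of a failure during $[N,2N]$ is at most $MN^{-1/6}$. This is summable over $N=2^i$, and the Borel–Cantelli lemma completes the proof. □

The criterion usually takes a much simpler form.

**Corollary 8** *Fix $K$. For every $A$ outside a set of Lebesgue measure zero, $L$ is nondegenerate and, under (1), the conclusion of Theorem 7(a) holds if and only if $L$ is onto.*

**PROOF.** The determinants of $L$ are nonzero polynomials in $A$, so almost every $A$ is nondegenerate.

Fix $s\le3$ cells $\tau_i$, of codimensions $j_i$. Consider the semialgebraic set of tuples $(A,y,z^1,\dots,z^s)$ for which $z^i\in\operatorname{ri}\tau_i$, $L(z^i)=y$, and the points $\Pi_Kz^i$ are affinely independent. For fixed $z^i$, the equations are $sd$ independent linear conditions on $(A,y)$. The set therefore has dimension at most $d^2+d-\sum j_i$. Hence, for almost every $A$ and every such choice of cells, the values $y$ that occur form a set of dimension at most

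$$d-\sum j_i.\tag{10}$$

Fix such an $A$, with $L$ nondegenerate. Any three distinct solutions $v^i$ for one $y$ are affinely independent. Otherwise we may suppose that $v^2$ lies strictly between $v^1$ and $v^3$. The normals $\nu^i=y-Av^i$ satisfy the same affine relation. The equation $\langle v^2,\nu^2\rangle=0$ then forces $\langle v^1,\nu^3\rangle=\langle v^3,\nu^1\rangle=0$. The whole segment would consist of solutions, whereas fibers are finite.

By Theorem 7, it remains to rule out that $L$ is onto and $c\le2$. Suppose both hold, and use the notation of the proof of Lemma 5. Surjectivity and (2) imply $\bigcup R_i=E$, so $s\ge2$ by (6). Applying (10) to $Y^\circ$ gives $s=2$ and $j_1=j_2=1$.

Thus $R_1$ and $R_2$ are opposite half-spaces. Both $L(\operatorname{ri}\tau_1)$ and $L(\operatorname{ri}\tau_2)$ are then neighborhoods of $y^*$ in one hyperplane. Their intersection has dimension $d-1$, contrary to (10). □

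For complementarity problems the failure probability has a universal bound.

**Corollary 9** *Assume (1). Suppose that $C$ is a product of intervals and that $L$ is nondegenerate and onto. Then $c\ge2$, and $P(X_n=\emptyset)=O(1/n)$ for every admissible simulation with $\mathrm E\Lambda^p<\infty$ for some $p>6$.*

**PROOF.** Here $K$ is a product of lines and half-lines in $E$. Suppose $c=1$, and again use the notation of Lemma 5. The $R_i$ are half-spaces bounded by $Y$, and they cover $E$. Two of them, say $R_1$ and $R_2$, are therefore opposite.

The two $d$-dimensional cells containing $\tau_1$ are $\tau_1\pm\mathbb R_+e_l$ for some coordinate vector $e_l$. By nondegeneracy, both $L(e_l)$ and $L(-e_l)$ lie in the interior of $R_1$. But a $d$-dimensional cell containing $\tau_2$ is mapped into $R_2$, and it contains $e_l$ or $-e_l$. This contradiction gives $c\ge2$.

For finite $c$, (8) also holds with 2 in place of $c$, so Step 3 gives the bound. For $c=\infty$, failure requires $\xi_n\ge\min(\mu r,\beta)/2$. This has probability $O(1/n)$ by (7) with $\rho=1$. □

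## 4 Examples

The simulation constructed for Theorem 7(c) need not be smooth at $x_0$. We now show that the threshold is already visible in affine problems with Gaussian data.

Let $k\ge4$ and $m=k-1$. Label the coordinates $0,1,\dots,m$, read the labels $1,\dots,m$ cyclically, and put $\sigma=x_1+\dots+x_m$. Define $A$ by

$$(Ax)_0=3\sigma-x_0,\qquad (Ax)_i=3(\sigma+x_0)-4(x_i+x_{i+1})\quad(1\le i\le m).\tag{11}$$

For $k=4$,

$$A=\begin{pmatrix}-1&3&3&3\\3&-1&-1&3\\3&3&-1&-1\\3&-1&3&-1\end{pmatrix}.$$

The principal minors of this matrix take the values $-1,-8,4,16,32,-448$, so its normal map on the orthant is nondegenerate.

**Theorem 10** *Let $C=\mathbb R^k_+$, $x_0=0$ and $\Phi(x)=(A+Z)x-\gamma$, where $A$ is given by (11) and all entries of $Z$ and $\gamma$ are independent standard Gaussian variables. Then (2) holds, $\deg L=0$ and $c=k-2$. Moreover,*

$$P(X_n=\emptyset)\asymp n^{1-k/2}.$$

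*Let $N^*$ be the supremum of the $n$ with $X_n=\emptyset$, taken to be zero if there are none. If $k=4$, then $N^*=\infty$ almost surely. If $k\ge5$, then $P(N^*\ge n)\asymp n^{2-k/2}$. Thus $N^*$ is almost surely finite exactly when $k\ge5$, and has finite mean exactly when $k\ge7$.*

**PROOF.** With $q=-y$, the linearized problem is

$$x\ge0,\qquad w=Ax+q\ge0,\qquad\langle x,w\rangle=0.$$

We also consider the *reduced problem* obtained by fixing $x_l=0$ and dropping row $l$, for one $l\ge1$.

Take a solution of either problem with $\sigma>0$, and suppose $q_1,\dots,q_m\ge0$. Let $x_i$ be the largest of $x_1,\dots,x_m$. For $h\ge1$ outside $\{i-1,i\}$,

$$(Ax)_h\ge3x_i-x_h-x_{h+1}\ge x_i>0,\tag{12}$$

so $x_h=0$. In particular $x_{i+1}=0$, since $m\ge3$. If row $i-1$ is present, it follows that

$$0\le w_{i-1}-w_i=q_{i-1}-q_i-4x_{i-1}.\tag{13}$$

*Condition (2).* Let $q=0$. If $\sigma>0$, then $x_{i-1}=0$, either by (13) or because that variable is fixed. The equation $w_i=0$ gives $\sigma=3x_0$. Then $x_0>0$, and $w_0=0$ gives $x_0=3\sigma$, which is impossible. If $\sigma=0$, then $w_0=-x_0\ge0$ forces $x=0$. So (2) holds for the full problem and for each reduced problem.

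*Each reduced problem has degree $-1$.* Take $q_0=-1$ and $1=q_{l+1}<q_{l+2}<\dots<q_{l-1}$. Row 0 forces $\sigma>0$, and (13) forces $i=l+1$. Then $\sigma=1+3x_0$ and $w_0=2+8x_0$, so $x_0=0$. The unique solution is $x=e_{l+1}$. It is strictly complementary, and its index is the sign of $A_{l+1,l+1}=-1$.

*The set $U$ lies in $Y=\{y:y_1=\dots=y_m\}$.* If $q\notin Y$, then $q_l>q_{l+1}$ for some $l\ge1$. Every solution of the corresponding reduced problem satisfies

$$w_l=w_{l+1}+q_l-q_{l+1}+4x_{l+2}\ge q_l-q_{l+1}>0,\tag{14}$$

and so solves the full problem. In the coordinates $z=x-w$, these solutions form the part of the fiber where $z_l<0$. By (14), this part is both open and closed in the fiber. Where $z_l<0$ the normal map is block triangular, with diagonal blocks the reduced normal map and the identity. The indices of this part therefore sum to $-1$, and $-q\notin U$.

*A linear map opens a gap along $Y$.* Define $(Qx)_0=0$ and $(Qx)_i=-x_{i+1}$ for $i\ge1$. Take $y^*=(1,-1,\dots,-1)$, $b=0$ and $\eta=1/25$. Suppose that $x$ solves the problem with matrix $A+\delta Q$ and $q=-y-e$, where $y,e,\delta$ are as in Definition 4.

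Then $q_1,\dots,q_m>0$ and $q_0\le-1/2$, so $\sigma\ge1/6$. Estimate (12) remains valid with $(1-\delta)x_i$ as the lower bound. Hence only $x_{i-1}$ and $x_i$ contribute to $\sigma$, and $x_i\ge1/12$. In place of (13) we obtain

$$0\le w_{i-1}-w_i=q_{i-1}-q_i-4x_{i-1}-\delta x_i\le2\eta\delta-\delta/12<0,$$

a contradiction.

Letting $\delta\to0$ in Lemma 3(b), we see that $U$ contains a neighborhood of $y^*$ in $Y$. Therefore $\deg L=0$ and $c=m-1=k-2$.

The lower bounds and the assertion for $k=4$ follow from Lemma 6, with the $k^2$ matrix units as the $Q_l$. The upper bounds follow from Theorem 7(b) and summation over $n$. □

The case $k=4$ shows that the rate in Corollary 9 is sharp. It also shows that solvability with probability tending to one does not imply eventual solvability with probability one.

**Example 11** Corollary 8 covers an open set of matrices of degree zero. Keep $A$ and $Q$ from the preceding proof, and put $A'=A-tQ$ for a small $t>0$. Condition (2) and the degrees computed above persist under small changes of the matrix. For each $q\ne0$ we show that solvability holds for all data near $(A',q)$.

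- If $q_0>0$, solve $w_0=0$ for $x_0$, which is then positive. The remaining problem has a matrix with positive entries, and such a problem is always solvable [2].
- If $q\notin Y$, use the reduced problem as in (14). The term $4x_{l+2}$ becomes $(4-t)x_{l+2}+tx_{l+1}$, so the omitted inequality is still strict.
- If $q\in Y$ and $q_0\le0$, retain only $x_0$ and $x_1$. This problem satisfies (2) and has degree $-1$, by the computation above. Each solution has $x_1+w_1>0$, since otherwise $q=0$. The omitted rows satisfy $w_i\ge w_1+tx_1>0$.

All three arguments survive small changes in the data. By compactness of the unit sphere, every matrix near $A'$ is a Q-matrix of degree zero.

**Example 12** The value $c=1$ also occurs. Let $x_0=0$ and

$$C=\{(u,v,s,t):|u|\le s,\ |v|\le s,\ t\ge0\},\qquad f(u,v,s,t)=(v-u,\,-2u,\,s+3t,\,3s-t).$$

Put $w=f(x)+q$. A point $x\in C$ is a solution exactly when

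$$uw_1=-s|w_1|,\qquad vw_2=-s|w_2|,\qquad 0\le s\perp w_3-|w_1|-|w_2|\ge0,\qquad 0\le t\perp w_4\ge0.$$

Let $q=0$. If $s=0$, then $x=0$. If $s>0$ and $w_1\ne0$, the first two conditions give $u=v=\pm s$, and hence $w_1=0$. So $w_1=0$ and $|w_2|=w_3>0$. This forces $u=v=\pm s$ and $s=3t$, contradicting $tw_4=0$. Thus (2) holds.

If $q_1\le0$, then $w_1\le0$ on the face $u=s$, so a solution of the problem on that face solves the full problem. In particular the face problem satisfies (2). For $q^*=(0,0,1,-1)$ it has the unique solution $x=(1,1,1,0)$. This solution is strictly complementary, lies on an extreme ray, and has $\langle x,f(x)\rangle=-1$. The face problem therefore has nonzero degree and is always solvable. The symmetry $(u,v)\mapsto(-u,-v)$ handles $q_1\ge0$. Hence $L$ is onto and $c\ge1$.

Finally, $Q(x)=(v,0,0,0)$ opens a gap along $\{y_1=0\}$, with $y^*=-q^*$, $b=0$ and $\eta=1/25$. A solution of the perturbed problem would have $s\ge1/6$ and $w_1=(1+\delta)v-u+q_1$, where $|q_1|\le\eta\delta$.

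If $w_1<0$, then $u=s$, $w_2<0$ and $v=s$, which gives $w_1>0$. The case $w_1>0$ is symmetric. If $w_1=0$, then $|w_2|=w_3>0$, so $|v|=s$ and $|u|\ge(1+\delta)s-\eta\delta>s$, which is infeasible.

As in Theorem 10, we conclude that $c=1$, and that Gaussian affine sampling fails with probability of order $n^{-1/2}$.

## 5 Conclusion

For admissible simulations, a limit function satisfying (1), and a linearized normal map with nonzero determinants, we have found the exact condition that can replace coherent orientation in the almost-sure existence theorem: the fragile set must have codimension at least three. For almost every linearization, solvability for all right-hand sides is enough. The four-variable example shows that the exceptional linearizations cannot be ignored.

The results have three limitations. First, they concern exact solutions of the sample problem. Theorem 5 of [8] also gives solvability uniformly over small shifts of the right-hand side. That stronger property fails in our Gaussian examples, because a small shift can move the data into a gap. Second, our proofs use independent observations and do not cover general steady-state simulations. Third, when some determinant vanishes we have proved that $c\ge3$ is sufficient under (2), but not that it is necessary.

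## References

[1] X. Chen, A. Shapiro and H. Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, *SIAM Journal on Optimization* **29** (2019) 135–161.

[2] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem* (Academic Press, Boston, 1992).

[3] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed. (Springer, New York, 2014).

[4] A. Dvoretzky and P. Erdős, Some problems on random walk in space, in: *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (University of California Press, Berkeley, 1951) 353–367.

[5] C. G. Esseen, On the concentration function of a sum of independent random variables, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **9** (1968) 290–308.

[6] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems* (Springer, New York, 2003).

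[7] M. S. Gowda and J.-S. Pang, Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory, *Mathematics of Operations Research* **19** (1994) 831–879.

[8] G. Gürkan, A. Y. Özge and S. M. Robinson, Sample-path solution of stochastic variational inequalities, CentER Discussion Paper 9787 (Tilburg University, 1997).

[9] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* **49** (1952) 263–265.

[10] L. M. Kelly and L. T. Watson, Q-matrices and spherical geometry, *Linear Algebra and its Applications* **25** (1979) 175–189.

[11] S. Kochen and C. Stone, A note on the Borel–Cantelli lemma, *Illinois Journal of Mathematics* **8** (1964) 248–251.

[12] S. Lu, Symmetric confidence regions and confidence intervals for normal map formulations of stochastic variational inequalities, arXiv:1406.6985 (2014).

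[13] B. O'Neill, Essential sets and fixed points, *American Journal of Mathematics* **75** (1953) 497–509.

[14] S. M. Robinson, Normal maps induced by linear transformations, *Mathematics of Operations Research* **17** (1992) 691–714.

[15] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, 2nd ed. (SIAM, Philadelphia, 2014).

[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes* (Springer, New York, 1996).
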